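# One or Two Torque Sensors Identify the Base Inertial Parameters of a Revolute Serial Arm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which joint torques must be measured to identify the rigid-link dynamics of a robot whose kinematics are known and whose joint motions are all measured. For fixed-base revolute serial chains of any length and geometry, with or without gravity, we give the parameter nullspace of every set of torque sensors in closed form. The first joint torque alone identifies every base parameter except in two explicit geometric cases, where one more sensor is necessary and sufficient. We also bound the information lost when consecutive axes are uniformly far from parallel and the states have uniform angles and Gaussian rates and accelerations. All $N$ sensors then carry at most $CN$ times the information of the first two, where $C$ is independent of $N$ and of the link lengths. The order $N$ is sharp. For serial chains that mix revolute and prismatic joints, five sensors suffice and five can be necessary.

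## 1 Introduction

The inertial parameters of a manipulator are usually identified by moving it and fitting a linear model to the torques at all of its joints (Atkeson et al., 1986). Only certain parameter combinations, the base parameters, can be recovered in this way. Wensing et al. (2017) characterized them for general open chains by expressing every undetectable change as a sum of inertia transfers across joints. In their analysis, a transfer is detected either by the torque at its own joint or through the way it maps onto earlier bodies.

This paper asks how many of those torques are needed. One might expect a long arm to require many sensors, since each torque is one component of a six-dimensional force and each added link brings up to seven unknowns. We show that a fixed-base revolute serial arm never needs more than two, and that a generic one needs only the first. When the first is not enough, it misses only a few parameters near the shoulder. On a PUMA 560, the waist torque identifies 32 of the 36 base parameters of the links.

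| | Base | Joints | Measured channels |
|---|---|---|---|
| Wensing et al. (2017) | Fixed or floating | General | Full generalized force |
| Ayusawa et al. (2014) | Floating | General | 6 (external force and moment) |
| **This paper** | Fixed | Revolute, serial | **1 or 2** |
| **This paper** | Fixed | Revolute and prismatic, serial | **At most 5** |

*Table 1. Measurements shown to identify all base parameters.*

### 1.1 Related previous work

**Motivation:** Accurate torque sensors are costly, and torques inferred from motor currents are corrupted by transmission friction. Identification from the reactions at the pedestal avoids this friction (Raucent et al., 1992; Liu et al., 1998). A link-side torque sensor at the first joint shares that advantage, because friction in later joints is internal to the bodies it carries.

**Approaches:** Base parameters have been characterized by symbolic regrouping (Gautier and Khalil, 1990; Mayeda et al., 1990), by inertia transfers (Niemeyer and Slotine, 1991; Ros et al., 2015; Wensing et al., 2017), and by projective geometric algebra (arXiv:2509.02071). These analyses concern the nullspace of the full regressor.

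The closest result is that of Ayusawa et al. (2014). For a floating-base open chain, the six components of the net external force identify everything that the joint torques would. Wensing et al. (2017) gave a short proof by projecting that force onto each joint axis, and we reuse their argument in Section 6.3. Mistry et al. (2009) developed estimation from partial force sensing for floating-base humanoids and proposed a way to determine a minimal sensor set. We are not aware of an earlier classification of the sufficient sets of joint torques, or of a bound on the information lost by omitting the others.

### 1.2 Contribution

The main contribution is the exact nullspace of every sensor set on a fixed-base revolute chain (Theorem 1). Each such chain has a unique minimal sufficient set, with one or two elements. Theorem 2 makes this quantitative, uniformly in the number and lengths of the links, for twists bounded away from parallel and a specified random excitation. Theorem 3 gives the sharp bound of five sensors for serial chains of revolute and prismatic joints. All results concern rigid links. Motor rotors and friction parameters are not treated.

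### 1.3 Organization

Section 2 reduces the problem to one transfer at a time, and Section 3 determines what one sensor detects of one transfer. Section 4 gives the main theorem and Section 5 the information bound. Section 6 covers trees, floating bases and prismatic joints. Examples and conclusions follow in Sections 7 and 8. The longer proofs are in the appendices.

## 2 Main Concepts

**Sensor Sets and Their Nullspaces:** Consider a serial chain of $N$ bodies on a fixed base, where the single-degree-of-freedom joint $k$ connects body $k-1$ to body $k$. The gravity vector $g\in\mathbb R^3$ may be zero. The generalized force $\tau=Y(q,\dot q,\ddot q)\pi$ is linear in the inertial parameters $\pi\in\mathbb R^{10N}$. A change $\delta\pi$ produces changes $\delta\tau$, $\delta H$ and $\delta L$ in the torques, mass matrix and Lagrangian. For a set $S$ of sensed joints, let

$$\mathcal N_S=\{\delta\pi \mid \delta\tau_i\equiv0\ \text{ for all } i\in S\},$$

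where $\equiv$ denotes equality at all states. We call these changes *invisible* to $S$. Since $\delta\tau_i$ is analytic, joint limits do not affect $\mathcal N_S$.

The usual parameter nullspace is $\mathcal N=\mathcal N_{\{1,\dots,N\}}$. We call $S$ *sufficient* if $\mathcal N_S=\mathcal N$. The torques in a sufficient set determine all base parameters, and hence the model of every other torque.

**Transfers:** Let $\ell_k$ be the Lagrangian of a parameter change to body $k$ alone. Let $\Pi_k$ set $\dot q_k=0$ and then average over a full turn of $q_k$. For a non-revolute joint, it sets $q_k=0$ instead of averaging. Then $\Pi_k\ell_k$ is the Lagrangian of a parameter change to body $k-1$, or a constant if $k=1$.

A *transfer across joint $k$* adds the first change and subtracts the second. Its Lagrangian is

$$L_k=\ell_k-\Pi_k\ell_k .$$

Apart from the averaging, this is the transfer assignment of Wensing et al. (2017). Working inward from body $N$ writes every $\delta\pi$ uniquely as a sum of one transfer per joint.

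**Lemma 1.**

(a) $\delta\tau_i\equiv0$ *if and only if $\delta L$ depends on neither $q_i$ nor $\dot q_i$.*

(b) *A change lies in $\mathcal N_S$ if and only if each of its transfers does.*

(c) *A transfer across joint $k$ is invisible to every joint $i>k$. It is invisible to joint $k$ if and only if it lies in $\mathcal N$.*

*Proof.* (a) If $\delta\tau_i\equiv0$, its coefficient of $\ddot q$, which is row $i$ of $\delta H$, vanishes. Then $\partial\,\delta L/\partial\dot q_i\equiv0$, and so $\partial\,\delta L/\partial q_i=-\delta\tau_i\equiv0$. The converse is immediate.

(b) Up to a constant, $\Pi_{k+1}\cdots\Pi_N\,\delta L=L_1+\dots+L_k$. These operators preserve independence of $(q_i,\dot q_i)$. Taking differences in $k$ gives one direction, and linearity gives the other.

(c) $L_k$ involves only joints $1,\dots,k$. If it is independent of $(q_k,\dot q_k)$, then $L_k=\Pi_kL_k=0$. ∎

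**Notation:** Three-dimensional vectors are in world coordinates. Axis $k$ has unit direction $z_k$, and $\omega_k$ is the angular velocity of body $k$. For a revolute joint, body $k$ carries a right-handed frame $(x_k,y_k,z_k)$ with origin $O_k$ on the axis. The twist $\alpha_k$ is the angle between $z_k$ and $z_{k+1}$.

We write $\partial_l=\partial/\partial q_l$ and $\iota=\sqrt{-1}$. Dot and cross products extend bilinearly to $\mathbb C^3$, while $|\cdot|$ is the Hermitian norm. The vector $\nu_k=(x_k-\iota y_k)/\sqrt2$ satisfies

$$\nu_k\cdot\nu_k=0,\qquad \nu_k\cdot\bar\nu_k=1,\qquad \partial_k\nu_k=z_k\times\nu_k=\iota\nu_k .$$

## 3 One Transfer and One Sensor

### 3.1 The Three Modes of a Transfer

Let joint $k$ be revolute and write $\nu=\nu_k$. Group the changes to the first moments and rotational inertia matrix of body $k$ as

$$J=\delta I_{zz},\qquad c=\delta I_{xx}-\delta I_{yy}+2\iota\,\delta I_{xy},$$
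$$a=-\sqrt2\,(\delta I_{xz}+\iota\,\delta I_{yz}),\qquad b=\sqrt2\,(\delta h_x+\iota\,\delta h_y),$$

and put $P=bO_k+az_k$. When $b\ne0$, $P/b$ is a complex point of axis $k$.

Represent the change by a signed mass distribution. The particle with body coordinates $\xi$ is at

$$p=O_k+\xi_3z_k+2\,\mathrm{Re}(\zeta\nu),\qquad \zeta=(\xi_1+\iota\xi_2)/\sqrt2 ,$$

and $\ell_k$ is the integral of $\frac12|\dot p|^2+g\cdot p$. Terms free of $\zeta$ do not involve joint $k$ and cancel in $L_k$. The terms quadratic in $\zeta$ are $\mathrm{Re}(\zeta^2\dot\nu\cdot\dot\nu)+|\zeta|^2|\dot\nu|^2$, where

$$\dot\nu\cdot\dot\nu=-(\omega_{k-1}\cdot\nu)^2,\qquad |\dot\nu|^2=\tfrac12\big(|\omega_k|^2+(\omega_k\cdot z_k)^2\big).$$

Substituting $\omega_k=\omega_{k-1}+\dot q_kz_k$ gives $L_k=L^0+\mathrm{Re}\,L^1+\mathrm{Re}\,L^2$ for any motion of the parent, with

$$\boxed{\begin{aligned}
L^0&=J\big(\dot q_k\,\omega_{k-1}\cdot z_k+\tfrac12\dot q_k^2\big)&&\text{(Spin)}\\
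L^1&=\dot P\cdot\dot\nu+b\,g\cdot\nu&&\text{(Unbalance)}\\
L^2&=\tfrac12c\,(\omega_{k-1}\cdot\nu)^2&&\text{(Asymmetry)}
\end{aligned}}\tag{1}$$

The three parameters absent from (1) describe the familiar undetectable rod along the axis. The mode $L^n$ depends on $q_k$ only through a factor $e^{\iota nq_k}$. A transfer is therefore invisible to a sensor exactly when each of its modes is.

If all joints are revolute, then for $l\le k$,

$$\partial_l\nu=z_l\times\nu,\qquad \partial_lP=z_l\times(P-bO_l),\qquad \partial_kP=0 .$$

The nonzero mass matrix entries of the three modes, with $l,m\le k$, are respectively

$$H_{lk}=H_{kl}=J\,z_l\cdot z_k,\qquad H_{lm}=\partial_lP\cdot\partial_m\nu+\partial_mP\cdot\partial_l\nu,\qquad H_{lm}=c\,(z_l\cdot\nu)(z_m\cdot\nu).\tag{2}$$

### 3.2 Conditions for Invisibility

**Proposition 1.** *Let $i\le k$ in a fixed-base revolute chain. A transfer across joint $k$ is invisible to joint $i$ if and only if all of the following hold.*

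- *(Spin) $J=0$, or axes $1,\dots,i$ are parallel and $z_i\cdot z_k\equiv0$.*
- *(Unbalance) $P$ is constant and $b\,z_i\times g\equiv0$.*
- *(Asymmetry) $c=0$, or axes $1,\dots,k$ are parallel.*

*Proof.* See Appendix A. ∎

The unbalance mode shows why one scalar channel is enough. Joint $i$ moves $P$ in the plane normal to $z_i$. The two entries $H_{ii}$ and $H_{ik}$ of the sensed row measure two components of this motion, and these are independent whenever axes $i$ and $k$ are not parallel.

### 3.3 Example: Two Revolute Joints

The spin mode at joint 2 is $J(\dot q_1\dot q_2\cos\alpha_1+\frac12\dot q_2^2)$, so $\delta\tau_1=J\ddot q_2\cos\alpha_1$. The first sensor misses it exactly when the axes are perpendicular.

If the axes meet and $P/b$ is their intersection, the unbalance mode reduces to $b\,g\cdot\nu_2$. The second joint feels this gravitational term when its axis is not vertical. A vertical first joint does not feel it.

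## 4 Revolute Chains: Main Theorem

These two effects account for everything that the first sensor misses in a chain of any length. Let $r$ be the largest index such that axes $1,\dots,r$ are parallel, and define

$$K_\perp=\{k>r\mid \text{axes } r+1,\dots,k \text{ are parallel to each other and perpendicular to } z_1\}.$$

If $g$ is a nonzero multiple of $z_1$, define

$$K_g=\{k>r\mid\text{axes }1,\dots,k\text{ have a common point}\}.$$

Otherwise let $K_g=\emptyset$. Neither set depends on the configuration.

**Theorem 1 (Main Result).** *Consider any fixed-base revolute serial chain, any $g$, and any sensor set $S$. Then $\mathcal N_S$ is the direct sum over $k$ of the transfers across joint $k$ that are invisible to $S_k=S\cap\{1,\dots,k\}$. These are as follows.*

1. *If $S_k$ is empty, all transfers are invisible.*
2. *If $S_k$ contains a joint beyond $r$, only those in $\mathcal N$ are invisible.*
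3. *Otherwise, the invisible transfers are spanned by those in $\mathcal N$, the spin mode if $k\in K_\perp$, and the unbalance modes with $P/b$ at the common point if $k\in K_g$.*

*In particular,*

$$\dim\mathcal N_{\{1\}}-\dim\mathcal N=|K_\perp|+2|K_g| .\tag{3}$$

*The unique minimal sufficient set is $\{1\}$ if $K_\perp$ and $K_g$ are both empty, and $\{1,r+1\}$ otherwise.*

*Proof.* See Appendix A. ∎

A second sensor is thus needed in just two cases. Either axis $r+1$ is perpendicular to the first axis, or axes $1,\dots,r$ lie on one vertical line that axis $r+1$ meets. The geometry beyond joint $r+1$ has no bearing on which sensors are needed.

## 5 Information Carried by the First Joints

Theorem 1 leaves open whether distal parameters reach the first sensor only very weakly, for instance with a sensitivity that decays exponentially along the chain. We now rule this out for random excitation and uniformly nonparallel consecutive axes.

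Let the angles $q_j$ be uniform on a full turn, and let $\dot q_j$ and $\ddot q_j$ be standard normal, all independent. Write $\|f\|^2=\mathbb E|f|^2$.

**Theorem 2.** *For each $\eta\in(0,1]$ there is a constant $C$, depending only on $\eta$, with the following property. For every fixed-base revolute serial chain with $N\ge2$ and $|\sin\alpha_l|\ge\eta$ for all $l<N$, every $g$, and every $\delta\pi$,*

$$\frac1N\sum_{j=1}^N\|\delta\tau_j\|^2\le C\big(\|\delta\tau_1\|^2+\|\delta\tau_2\|^2\big).\tag{4}$$

*If also $|\cos\alpha_1|\ge\eta$ and $|z_1\times g|\ge\eta|g|$, the term $\|\delta\tau_2\|^2$ can be dropped. For $N\ge3$, some $\delta\pi\notin\mathcal N$ satisfies the reverse of (4) with $1/C$ in place of $C$.*

*Proof.* See Appendix B. ∎

A model that predicts the sensed torques well therefore predicts all torques well on average, whatever the number and lengths of the links.

**Remark 1.** Let $Y_j$ be row $j$ of the regressor. One reading of sensor $j$ at a random state, with unit Gaussian noise, has information matrix $F_j=\mathbb E[Y_j^\top Y_j]$. The single-sensor form of (4) says that

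$$F_1+\dots+F_N\preceq CN\,F_1 .$$

Under those hypotheses and with equal noise levels, $CN$ readings of the first sensor at independent states are at least as informative, in every parameter direction, as one reading of all $N$ sensors.

## 6 Extensions for Open-Chain Systems

### 6.1 Tree-Structure Systems

Number the joints so that parents precede children. Lemma 1 holds with the same proof, and $L_k$ involves only the path from the base to joint $k$. A set is therefore sufficient exactly when it is sufficient on every path from the base to a leaf. For revolute trees, Theorem 1 applies path by path.

### 6.2 Floating-Base Systems

**Corollary 1.** *Consider a floating-base revolute tree whose base motion is measured and unrestricted. The torque at any joint $i$ identifies all seven real parameters $(J,a,b,c)$ of joint $i$ and of each descendant joint. It therefore determines the torque models of all these joints.*

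*Proof.* Restrict the base to the motions produced by two virtual revolute joints with skew axes. A change invisible to joint $i$ remains invisible in the resulting fixed-base tree. On each path, the axes are neither all parallel nor concurrent, so $P$ is constant only if $a=b=0$ (Appendix A.3). Proposition 1 then gives $J=a=b=c=0$ at joint $i$ and its descendants. ∎

No measurement of the external force on the base is needed here.

### 6.3 Prismatic Joints

Let $\Phi_j$ be the spatial axis of joint $j$, and let ${}^jX_i$ be the spatial transform from frame $i$ to frame $j$. The recursion of Wensing et al. (2017), started without gravity, computes the velocity spans

$$\mathcal V_j^-=\mathrm{span}\{{}^jX_i(q)\Phi_i\mid i<j,\ \text{all } q\},\qquad \mathcal V_j=\mathcal V_j^-+\mathbb R\Phi_j .$$

Let $S^\star$ consist of the joints with $\Phi_j\notin\mathcal V_j^-$. Add to it the first revolute joint whose axis is not parallel to the first revolute axis, if there is one.

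**Theorem 3.** *For every fixed-base serial chain of revolute and prismatic joints, and every $g$, the set $S^\star$ is sufficient and has at most five elements. Some such chains have no sufficient set with fewer than five.*

*Proof.* See Appendix C. ∎

**Remark 2.** Theorem 1 does not follow from this span condition. When the first two axes are skew, $\Phi_2\notin\mathcal V_2^-$. The second sensor is nevertheless redundant unless those axes are perpendicular.

**Remark 3.** No bound independent of $N$ holds for helical joints under gravity. Take $N$ vertical helical joints with a common pitch $\kappa\ne0$. Across joint $k$, transfer a point mass $m$ on the axis together with $\delta I_{zz}=-m\kappa^2$. Every body rises at $\kappa$ times its angular rate, so the kinetic terms cancel and $L_k=m\kappa(g\cdot z_k)q_k$. Only sensor $k$ detects this change, so all $N$ sensors are needed.

## 7 System-Level Examples

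Under gravity, Proposition 1 with $i=k$ recovers the classical parameter counts. Each joint $k>r$ contributes seven base parameters. A joint $k\le r$ contributes one if axes $1,\dots,k$ lie on one vertical line, and three otherwise. Table 2 combines these counts with (3).

| Robot | $K_\perp$ | $K_g$ | Base parameters | Identified by $\tau_1$ | Minimal set |
|---|---|---|---|---|---|
| Generic 6R arm, tilted first axis | $\emptyset$ | $\emptyset$ | 38 | 38 | $\{1\}$ |
| PUMA 560, upright | $\{2,3\}$ | $\{2\}$ | 36 | 32 | $\{1,2\}$ |
| PUMA 560, wall mounted | $\{2,3\}$ | $\emptyset$ | 38 | 36 | $\{1,2\}$ |
| Cheetah 3 leg, fixed torso | $\{2,3\}$ | $\emptyset$ | 17 | 15 | $\{1,2\}$ |

*Table 2. Link parameter counts derived from Theorem 1. The totals 36 and 17 agree with Wensing et al. (2017).*

With the Cheetah torso moving freely, Corollary 1 shows that the ab/ad torque alone identifies all 21 base parameters of the links of its leg. This is four more than all three torques identify with the torso fixed.

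For the RRPR SCARA, $S^\star=\{1,3\}$. Both sensors are needed, since only joint 1 detects its own spin mode and only joint 3 detects a mass transfer across the prismatic joint.

## 8 Conclusions

With known kinematics and measured joint motion, the first torque of a fixed-base revolute serial arm identifies its rigid-link dynamics, apart from two explicit effects near the shoulder. One further sensor removes both. For uniformly nonparallel consecutive axes and the random excitation of Section 5, keeping only the first two sensors loses at most a constant factor in information per reading. Serial chains that also have prismatic joints need at most five sensors, while helical joints under gravity admit no such bound. Theorem 2 samples full turns of every joint, and we have not determined how its constant depends on joint limits.

## Appendix A: Proofs of Proposition 1 and Theorem 1

### A.1 Three Geometric Facts

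**Lemma 2.** *Let $l\le k$ be revolute joints and $\nu=\nu_k$.*

(a) *If $\partial_lP\cdot\nu\equiv0$ and $\partial_lP\cdot(z_l\times\nu)\equiv0$, then $\partial_lP\equiv0$.*

(b) *$g\cdot\partial_l\nu\equiv0$ if and only if $z_l\times g\equiv0$.*

(c) *In a revolute chain, call $m\in\{l,\dots,k-1\}$ a bend if $\sin\alpha_m\ne0$. Then $z_l\times z_k\equiv0$ if and only if there is no bend. Also, $z_l\cdot z_k\equiv0$ if and only if there is exactly one bend and it is a right angle.*

*Proof.* (a) The vector $\partial_lP$ is orthogonal to $z_l$, $\nu$ and $z_l\times\nu$, whose determinant is $-(z_l\cdot\nu)^2$. If this analytic function is not identically zero, $\partial_lP$ vanishes on a dense set and hence everywhere.

Otherwise $z_l\equiv\pm z_k$. Then $\partial_lP=b\,z_l\times(O_k-O_l)$ is $b$ times a real vector normal to $z_k$. Such a real vector is orthogonal to $\nu$ only if it is zero.

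(b) We have $g\cdot\partial_l\nu=y\cdot\nu$, where $y=g\times z_l$ is real, normal to $z_l$, and independent of $q_l$. If $y\cdot\nu\equiv0$ and $y\ne0$ somewhere, then $z_k$ is parallel to $y$ there. This is impossible for $l=k$. For $l<k$, a quarter turn of joint $l$ makes $z_k$ normal to $y$, a contradiction. The converse is immediate.

(c) With no bend, $z_l\cdot z_k=\pm1$. With a single bend $m$, it equals $\pm\cos\alpha_m$. It remains to show that it is nonconstant with two or more bends.

Let $m$ be the first bend, so that $z_l=\pm z_m$. By induction on the number of bends, $z_k$ is not parallel to $z_{m+1}$ at some configuration. Neither is $z_m$, so turning joint $m+1$ changes $z_m\cdot z_k$. ∎

### A.2 Proof of Proposition 1

By Lemma 1(a), we must decide when each mode is independent of $(q_i,\dot q_i)$. Independence requires that row $i$ of its mass matrix (2) vanish and that $\partial_iH\equiv0$.

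**Spin.** Let $J\ne0$. Then $H_{ik}\equiv0$ gives $z_i\cdot z_k\equiv0$, so turning joint $i$ sweeps $z_k$ around the circle normal to $z_i$. For $l<i$, the entry $H_{lk}=J\,z_l\cdot z_k$ must stay constant during this turn. Hence $z_l$ is parallel to $z_i$.

Conversely, under the stated conditions, $z_l\cdot z_k$ vanishes for $l\le i$ and is independent of $q_i$ for $l>i$.

**Asymmetry.** Let $c\ne0$. Then $H_{ii}\equiv0$ gives $z_i\cdot\nu\equiv0$, so axes $i,\dots,k$ are parallel by Lemma 2(c). Thus $L^2=\frac12c(\omega_{i-1}\cdot\nu)^2$ depends on $q_i$ through a factor $e^{\pm2\iota q_i}$, and must vanish. It follows that $z_1\cdot\nu\equiv0$, so axes $1,\dots,k$ are parallel. Conversely, $L^2\equiv0$ when they are.

**Unbalance.** If $P$ is constant, then $L^1=b\,g\cdot\nu$ and Lemma 2(b) gives the stated condition. It remains to show that invisibility forces $P$ to be constant.

The equations $H_{ik}\equiv H_{ii}\equiv0$ and Lemma 2(a) give $\partial_iP\equiv0$. Fix $l\le k$ with $l\ne i$, and put $w=\partial_lP$. This vector is orthogonal to $z_l$ and independent of $q_i$. We use the following observation:

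$$w \text{ and } z_l\times w\text{ are both multiples of }z_i\quad\Longrightarrow\quad w=0.\tag{5}$$

Indeed, $z_l\times w$ is then both orthogonal and parallel to $z_i$, so it vanishes. Together with $z_l\cdot w=0$, this gives $w=0$.

If $l>i$, then $z_i\times w=\partial_i\partial_lP\equiv0$. Differentiating in $q_l$ gives $z_i\times(z_l\times w)\equiv0$, and (5) applies.

If $l<i$, put $\mu=z_i\times\nu$. The equations $H_{il}\equiv0$ and $\partial_iH_{ll}\equiv0$ read

$$w\cdot\mu\equiv0,\qquad (z_l\times w)\cdot\mu\equiv0 .$$

If $z_i\cdot\nu\equiv0$, then $\mu=\pm\iota\nu$ and Lemma 2(a) gives $w\equiv0$. Otherwise, differentiating in $q_i$ shows that $w$ and $z_l\times w$ are also orthogonal to $z_i\times\mu$. On the dense set where $\mu\cdot\mu=-(z_i\cdot\nu)^2\ne0$, the vectors $\mu$ and $z_i\times\mu$ span the complex plane normal to $z_i$. So (5) applies there, and $w\equiv0$. ∎

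### A.3 Proof of Theorem 1

The direct sum and case 1 follow from Lemma 1. By Lemma 1(c), the transfers in $\mathcal N$ are those satisfying Proposition 1 with $i=k$.

For $k>r$, the direction $z_k$ is nonconstant, since $\partial_1z_k=z_1\times z_k\not\equiv0$. Suppose $P$ is constant and $(a,b)\ne0$. Then $b\ne0$, and the imaginary part of $P/b=O_k+(a/b)z_k$ shows that $a/b$ is real. The equations $\partial_lP\equiv0$ now say that the real point $P/b$ lies on every axis $1,\dots,k$.

Such a point is unique because these axes are not all parallel. Conversely, a common point gives a constant $P$ for every $b\in\mathbb C$. The pairs $(a,b)$ with constant $P$ therefore have real dimension two if the axes are concurrent, and dimension zero otherwise.

We now compare the conditions of Proposition 1 for different sensors $i\le k$.

- If $k\le r$, the conditions do not depend on $i$, so they describe $\mathcal N$.
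- If $i>r$, they are $J=c=0$, $P$ constant, and $bg=0$. These do not depend on $i$ either, so they describe $\mathcal N$.
- If $i\le r<k$, then $c=0$, and $J$ is free exactly when $k\in K_\perp$, by Lemma 2(c). A nonzero pair $(a,b)$ with constant $P$ is invisible exactly when $z_1\times g=0$, and lies in $\mathcal N$ exactly when $g=0$. It adds two dimensions exactly when $k\in K_g$.

This proves cases 2 and 3, and (3). A sufficient set must contain joint 1 to detect the spin mode there. Each of $K_\perp$ and $K_g$ contains $r+1$ whenever it is nonempty, which gives the last assertion. ∎

## Appendix B: Proof of Theorem 2

We write $A\lesssim B$ when $A\le CB$ for a constant depending only on $\eta$. The proof uses two standard tools: orthogonality of martingale differences, and the integration by parts behind Korn's inequality.

### B.1 Reduction to One Mode

Let $\tau_i^{k,n}$ be the torque at joint $i$ produced by mode $L^n$ of joint $k\ge i$. It involves only joints $1,\dots,k$, and depends on $q_k$ through $e^{\iota nq_k}$. For $k>i$, the spin torque $\tau_i^{k,0}$ is linear in $(\dot q_k,\ddot q_k)$.

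Every term with $k>i$ thus has zero mean over the state of joint $k$, and is orthogonal to all terms of smaller index. Modes of the same joint are orthogonal because they are different harmonics. Hence

$$\|\delta\tau_i\|^2=\sum_{k\ge i}\Big(\|\tau_i^{k,0}\|^2+\tfrac12\|\tau_i^{k,1}\|^2+\tfrac12\|\tau_i^{k,2}\|^2\Big).$$

Fix one mode at joint $k$ and drop the superscripts. Let $D=\|\tau_1\|+\|\tau_2\|$, or $D=\|\tau_1\|$ under the additional hypotheses. It suffices to prove

$$\sum_{j\le k}\|\tau_j\|^2\lesssim kD^2.\tag{6}$$

This is trivial for $k=1$, so let $k\ge2$.

Write $\tau_j=\sum_lH_{jl}\ddot q_l+\sum_{l,m}\Gamma_{jlm}\dot q_l\dot q_m+G_j$, where

$$\Gamma_{jlm}=\tfrac12(\partial_mH_{jl}+\partial_lH_{jm}-\partial_jH_{lm}).$$

The gravity term is $G_j=-b\,g\cdot\partial_j\nu$ for the unbalance mode and zero for the others. Gaussian moments give

$$\|\tau_j\|^2=\sum_l\|H_{jl}\|^2+2\sum_{l,m}\|\Gamma_{jlm}\|^2+\Big\|G_j+\sum_l\Gamma_{jll}\Big\|^2.\tag{7}$$

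Let $\rho=\max_{l,m}\|H_{lm}\|$. The entries (2) have trigonometric degree at most two in each angle, so $\|\Gamma_{jlm}\|\le3\rho$. Applying (7) without gravity gives

$$\|\tau_j-G_j\|\lesssim k\rho.\tag{8}$$

For the first joint, $\partial_1H\equiv0$. Integration by parts gives $\sum_{l,m}\langle\partial_mH_{1l},\partial_lH_{1m}\rangle=\|\sum_l\partial_lH_{1l}\|^2\ge0$. Therefore

$$\|\tau_1\|^2\ge\sum_l\|H_{1l}\|^2+\sum_{l,m}\|\partial_mH_{1l}\|^2.\tag{9}$$

### B.2 Estimates for Direction Cosines

Suppose $u$ depends only on angles before $q_m$, and the components of $w$ in frame $m$ depend only on angles after $q_m$. Then $\partial_mw=\iota(\bar\nu_m\cdot w)\nu_m-\iota(\nu_m\cdot w)\bar\nu_m$. Orthogonality of harmonics and independence give

$$\|u\cdot\partial_mw\|^2=\|u\cdot\nu_m\|^2\,\|\bar\nu_m\cdot w\|^2+\|u\cdot\bar\nu_m\|^2\,\|\nu_m\cdot w\|^2.\tag{10}$$

**Lemma 3.** *Let $m\ge2$.*

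(a) *If $u\in\mathbb C^3$ is independent of $q_{m-1}$, the mean of $|u\times z_m|^2$ over $q_{m-1}$ is at least $\eta^2|u|^2/2$.*

(b) *Let $l<m$ and $v\in\{\nu_l,\bar\nu_l,z_l\}$. If $f$ is a trigonometric polynomial of degree at most one in $q_{m-1}$, then $\|f\,(v\cdot\nu_m)\|\gtrsim\|f\|$.*

*Proof.* (a) Separating real and imaginary parts, we may assume that $u$ is a real unit vector, at angle $\theta$ to $z_{m-1}$. The mean of $(u\cdot z_m)^2$ is

$$\cos^2\theta\cos^2\alpha_{m-1}+\tfrac12\sin^2\theta\sin^2\alpha_{m-1}\le1-\eta^2/2 .$$

(b) Let $\beta$ be the angle between $z_l$ and $z_m$. The three values of $|v\cdot\nu_m|$ are $(1\mp\cos\beta)/2$ and $|\sin\beta|/\sqrt2$. Each is at least $\frac14\sin^2\beta$. By (a), the root mean square of $v\cdot\nu_m$ over $q_{m-1}$ is at least $\eta^2/8$, whatever the other angles are.

Trigonometric polynomials of degree at most one in a single angle form a finite-dimensional space, and a product of nonzero ones is nonzero. By compactness, $\|f_1f_2\|\ge c_0\|f_1\|\|f_2\|$ on this space for an absolute $c_0>0$. Apply this in $q_{m-1}$, square, and integrate over the other angles. ∎

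Taking $f=1$ gives $\|v\cdot\nu_m\|\gtrsim1$. We also use $|\nu_l\cdot z_m|=|z_l\cdot\nu_m|$ and $\bar\nu_k\cdot\nu_k=1$.

### B.3 Spin Mode

By (10) and Lemma 3,

$$\|\partial_mH_{lk}\|=|J|\,\|z_l\cdot\partial_mz_k\|\gtrsim|J|\qquad(l<m<k).\tag{11}$$

For $k\ge3$, (9) then gives $kJ^2\lesssim D^2$. For $k=2$, the same bound follows from $\|\tau_2\|\ge|J|$ or from $\|\tau_1\|\ge|J\cos\alpha_1|$.

For $j<k$, the entry $H_{jl}$ vanishes unless $l=k$, and $\Gamma_{jlm}$ vanishes unless $k\in\{l,m\}$. So (7) gives $\|\tau_j\|^2\lesssim kJ^2$. By (8), $\|\tau_k\|^2\lesssim k^2J^2$. Summing proves (6).

This mode also gives sharpness. Take $k=N\ge3$ and $J\ne0$. For $l<m<N$ we have $\Gamma_{Nlm}=\frac12\partial_mH_{lN}$, so (7) and (11) give $\|\tau_N\|^2\gtrsim N^2J^2$. Meanwhile $\|\tau_1\|^2+\|\tau_2\|^2\lesssim NJ^2$.

### B.4 Asymmetry Mode

Here $\rho\le|c|$. For $l<m\le k$, the $e^{2\iota q_m}$ harmonic of $H_{1l}$ is

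$$c\,(z_1\cdot\nu_m)(z_l\cdot\nu_m)\,(\bar\nu_m\cdot\nu)^2 .$$

The last factor is independent of the preceding two. Lemma 3(b) therefore gives $\|\partial_mH_{1l}\|\gtrsim|c|$. There are $k(k-1)/2$ such pairs, so $k|c|\lesssim\|\tau_1\|$ by (9). With (8), this proves (6).

### B.5 Unbalance Mode

**Decomposition of $P$.** Let $P_t$ be the average of $P$ over the angles after $q_t$. For $1\le t<k$, the vector $P_t-bO_t$ is fixed in body $t$. Averaging over $q_t$ removes its part normal to $z_t$. Hence

$$P=P_0+\sum_{t=1}^{k-1}\Delta_t,\qquad \Delta_t=\lambda_t\nu_t+\lambda_t'\bar\nu_t,$$

where $P_0$, $\lambda_t$ and $\lambda_t'$ are constants. Put $\sigma_l^2=\sum_{t\ge l}\|\Delta_t\|^2$, which is nonincreasing in $l$.

The sum $\partial_lP=\sum_{t\ge l}z_l\times\Delta_t$ is orthogonal. Moreover, $\|z_l\cdot\Delta_t\|^2=\|z_l\cdot\nu_t\|^2\|\Delta_t\|^2\le\frac12\|\Delta_t\|^2$. Thus

$$\sigma_l/\sqrt2\le\|\partial_lP\|\le\sigma_l,\qquad \rho\le2\sigma_1 .\tag{12}$$

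Likewise, deleting the terms $t\ge s$ from $P$ changes each entry of $H$ by at most $2\sigma_s$ in norm. It changes each first derivative of an entry by at most $4\sigma_s$.

**First lower bound.** Let $l<m<k$. Let $p_+,p_-$ be the coefficients of $\nu_m,\bar\nu_m$ when $P-bO_m$ is expanded in the basis $(\nu_m,\bar\nu_m,z_m)$. They depend only on angles after $q_m$, and $\|p_+\|^2+\|p_-\|^2=\|\partial_mP\|^2$. The $e^{2\iota q_m}$ harmonic of $H_{1l}$ is

$$-2\,(z_1\cdot\nu_m)(z_l\cdot\nu_m)\;p_+\,(\bar\nu_m\cdot\nu).$$

The $e^{-2\iota q_m}$ harmonic is obtained by exchanging $\nu_m$ with $\bar\nu_m$ and replacing $p_+$ by $p_-$. Independence, Lemma 3(b) and (12) give

$$\sigma_m\lesssim\|\partial_mH_{1l}\|\qquad(l<m<k).\tag{13}$$

**Second lower bound.** Let $2\le l<m\le k$. Delete the terms $t\ge l-1$ from $P$ to obtain $P'$, and put $u=\partial_1P'$. Then $u$ depends only on angles before $q_{l-1}$, and $\|u\|\ge\sigma_1/\sqrt2-\sigma_{l-1}$. The contribution of $P'$ to $\partial_mH_{1l}$ is $u\cdot\partial_l\partial_m\nu$.

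By (10) at joint $m$ and Lemma 3(b), both $\|\nu_l\cdot\partial_m\nu\|$ and $\|\bar\nu_l\cdot\partial_m\nu\|$ are $\gtrsim1$. Applying (10) at joint $l$, followed by Lemma 3(a), gives

$$\|u\cdot\partial_l\partial_m\nu\|\gtrsim\|z_l\times u\|\gtrsim\|u\| .$$

Restoring the deleted terms yields

$$\sigma_1\lesssim\|\partial_mH_{1l}\|+\sigma_{l-1}\qquad(2\le l<m\le k).\tag{14}$$

**Combining the bounds.** We claim that

$$k\sigma_1\lesssim\|\tau_1\|.\tag{15}$$

For $k\ge4$, let $h=\lceil k/2\rceil$. The number of pairs $l<m\le h$ is of order $k^2$, so (9) and (13) give $k\sigma_h\lesssim\|\tau_1\|$. The number of pairs $h<l<m\le k$ is also of order $k^2$, so (9) and (14) give $k\sigma_1\lesssim\|\tau_1\|+k\sigma_h$. This proves (15).

For $k=2$ we have $\sigma_2=0$. For $k=3$, (9) and (13) give $\sigma_2\lesssim\|\tau_1\|$. In both cases, up to errors of norm at most $2\sigma_2$,

$$H_{11}=2(\lambda_1\,\nu_1\cdot\nu+\lambda_1'\,\bar\nu_1\cdot\nu),\qquad H_{1k}=-(\lambda_1\,\nu_1\cdot\nu-\lambda_1'\,\bar\nu_1\cdot\nu).$$

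Solving for the two summands and using Lemma 3(b) and (9) gives $|\lambda_1|+|\lambda_1'|\lesssim\|\tau_1\|$. So (15) holds here too.

**Gravity.** By (8), (12) and (15), $\|\tau_j-G_j\|\lesssim\|\tau_1\|$ for all $j$. In particular, $\|G_i\|\lesssim D$ for each sensor $i$ appearing in $D$. Equation (10) with $u=g$ gives

$$\|G_i\|\gtrsim|b|\,\|z_i\times g\| .$$

The right side is $\gtrsim|b||g|$ for $i=2$ by Lemma 3(a), and for $i=1$ under the additional hypotheses. Since $|G_j|\le|b||g|$, we obtain $\|\tau_j\|\lesssim D$ for every $j$. This proves (6) and the theorem. ∎

## Appendix C: Proof of Theorem 3

Let $f$ be the first revolute joint, and let $e$ be the first revolute joint whose axis is not parallel to $z_f$, when these exist. Then $f\in S^\star$, because $\mathcal V_f^-$ contains only translations. Take $\delta\pi\in\mathcal N_{S^\star}$.

**Mass matrix.** We show by induction that row $j$ of $\delta H$ vanishes. For $j\in S^\star$, this is Lemma 1(a). Otherwise $\Phi_j\in\mathcal V_j^-$. For $i\le j\le l$, the composite-rigid-body formula (Featherstone, 2008) gives

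$$\delta H_{il}=({}^jX_i\Phi_i)^\top W_{jl},\qquad W_{jl}={}^lX_j^\top\,\delta I_l^C\,\Phi_l ,$$

where $\delta I_l^C$ is the change in the composite inertia of bodies $l,\dots,N$.

The first factor depends only on $q_1,\dots,q_j$, and $W_{jl}$ only on later coordinates. Since rows $i<j$ vanish, $W_{jl}$ annihilates $\mathcal V_j^-$, and hence $\Phi_j$. Thus $\delta H_{jl}\equiv0$ for $l\ge j$. Symmetry covers $l<j$.

**Gravity.** Now $\delta L$ is independent of the velocities. By the formula in the proof of Lemma 1(b), so is each $L_k$.

For a prismatic joint, the coefficient of $\dot q_k^2$ in $L_k$ is half the transferred mass $\delta m$, and the remaining term at rest is $\delta m\,(g\cdot z_k)q_k$. Hence $L_k=0$.

For a revolute joint, (1) gives $L_k=\mathrm{Re}(b\,g\cdot\nu_k)$, which vanishes if $z_k\times g\equiv0$. Otherwise some $i\in\{f,e\}$ has $i\le k$ and $z_i\times g\ne0$. Since $L_k$ is invisible to this joint, Lemma 2(b) gives $b=0$. Thus $\delta\pi\in\mathcal N$.

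**Counting.** The dimensions of the $\mathcal V_j$ are nondecreasing, and they increase at every joint with $\Phi_j\notin\mathcal V_j^-$. If $e$ does not exist, the angular parts of $\mathcal V_N$ span at most a line. Then $|S^\star|\le\dim\mathcal V_N\le4$.

If $e$ exists, the angular parts span a line in $\mathcal V_{e-1}$ and all of $\mathbb R^3$ in $\mathcal V_e$. The dimension therefore increases by at least two at $e$, so $|S^\star|+1\le6$.

**Sharpness.** Take three mutually perpendicular prismatic joints followed by two revolute joints with perpendicular axes. A mass transfer across joint $k\le3$ has

$$L_k=\tfrac12\delta m\,\dot q_k^2+\delta m\,(g\cdot z_k)q_k .$$

The spin mode at $k=4$ or $5$ has $L_k=\frac12J\dot q_k^2$. Each of these five changes is detected only at its own joint, so all five sensors are needed. ∎
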